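# What Singular Spectrum Analysis Sees When the Subspace Does Not Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Change point detection by multivariate singular spectrum analysis (mSSA) scores each window of $L$ observations by its distance from a $k$-dimensional signal subspace. Its existing detection guarantee requires the change to move this subspace. A change of level, amplitude or phase typically does not, and can be seen only in the windows that contain the change point. We ask how much of such a change the subspace can hide, and answer for arbitrary undamped frequencies, with no separation assumption. A window retains at most a quarter of the energy of each direction of change. We prove that the retained fractions, summed over the $k$ directions and averaged over the position of the change, total at least $(1-o(1))\frac{\log k}{2\pi^2}$ when $k\to\infty$ and $k=o(L)$. Polynomial trends show that the constant is optimal. We also find the least cumulative score that a change of given power can leave, and deduce a detection guarantee that needs no gap between subspaces.

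## 1 Introduction

Alanqary, Alomar and Shah [2] detect changes in a multivariate time series in two stages. They estimate the span of the lagged vectors from a stacked Page matrix, and then accumulate the squared distances of new lagged vectors from this span in a CUSUM statistic. Their condition for controlling both false alarms and delay [2, Theorem 4.3] requires $\delta<1$, where $\delta$ is the cosine of the smallest angle between the pre-change and post-change subspaces.

Two of their four synthetic datasets, *jumping mean* and *scaling signal energy*, keep the frequencies fixed. The two subspaces then coincide, and $\delta=1$. The only evidence available to the detector lies in the $L-1$ windows that straddle the change point, which the analysis omits [2, Eq. (23)]. This raises a question:

*How much of a change survives in these windows, and can an unfavourable set of frequencies hide it?*

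**Contributions.**

1. *A logarithmic law.* We define the visibility of a subspace, which is a weighted count of the directions of change that a straddling window can see. It can be as large as about $k/6$. Our main result is that undamped frequencies cannot push it below $(1-o(1))\frac{\log k}{2\pi^2}$, and that this constant is sharp (Theorems 3.1 and 3.2).
2. *The best possible masking.* A level shift of size $\Delta$ in one series leaves a cumulative score of at least about $\Delta^2L^2/(\pi^2k)$. On average over the change time, so does any change of amplitudes and phases with power $\Delta^2$. This constant is also sharp (Theorem 3.3).
3. *Detection at $\delta=1$.* The detector of [2], with its estimated subspace, finds such changes within $L$ steps once they exceed an explicit noise level (Theorem 3.4).

Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Setup

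**Model.** We observe $X_n(t)=f_n(t)+e_n(t)$ for $n\in[N]$, where the $e_n(t)$ are independent centered Gaussians of variance $\sigma^2$. The latent series $\mathbf f$ equals $\mathbf f_0$ before time $\tau$ and $\mathbf f_1$ from $\tau$ on. We write $\mathbf f(t-L+1:t)$ for the $L\times N$ matrix of lagged vectors.

**Assumption 2.1.** *There is a real polynomial $p(z)=\sum_{i=0}^kp_iz^i$ of degree $k<L$, with all roots on the unit circle, such that every component of $\mathbf f_0$ and $\mathbf f_1$ solves $\sum_ip_if(t+i)=0$ for all $t$.*

The roots may be arbitrarily close or repeated, so sinusoids, polynomial trends and their products are all covered. Let $\mathbb L$ be the $k$-dimensional space of solutions restricted to $[L]$. Let $\mathbf U$ be an orthonormal basis matrix of $\mathbb L$, let $\mathbf P$ be the orthogonal projection onto it, and put $\mathbf P_\perp=\mathbf I-\mathbf P$.

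**Algorithm.** The detector computes a rank-$k$ orthogonal projection $\hat{\mathbf P}$ from $\mathbf X(1:T_0)$. Its score and CUSUM statistic are
$$D(t)=\|(\mathbf I-\hat{\mathbf P})\mathbf X(t-L+1:t)\|_F^2-c,\qquad y(t)=\max\{y(t-1)+D(t),0\}.$$
It stops at the first time $\hat\tau$ with $y(\hat\tau)\ge h$. We start from $y(T_0+L-1)=0$, so that the scored windows are disjoint from the training data.

**The straddling windows.** For $1\le m\le L-1$, let $\mathbf H_m$ be the diagonal projection that sets the first $m$ coordinates to zero, and put
$$\mathbf G_m=(\mathbf f_1-\mathbf f_0)(\tau-m:\tau-m+L-1).$$
The window with $m$ pre-change samples differs from the corresponding window of $\mathbf f_0$ by $\mathbf H_m\mathbf G_m$. Every non-straddling window lies in $\mathbb L$. The total signal available to the score is therefore the *transition energy*
$$E(\tau):=\sum_t\|\mathbf P_\perp\mathbf f(t-L+1:t)\|_F^2=\sum_{m=1}^{L-1}\|\mathbf P_\perp\mathbf H_m\mathbf G_m\|_F^2 .$$

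**Definition 2.1 (Visibility).** *The visibility of $\mathbb L$ at the cut $m$, and its mean visibility, are*
$$w_m=\|\mathbf P_\perp\mathbf H_m\mathbf U\|_F^2,\qquad \bar w=\frac1L\sum_{m=1}^{L-1}w_m .$$

If $\mu_1,\dots,\mu_k$ are the eigenvalues of $\mathbf U^T\mathbf H_m\mathbf U$, then $w_m=\sum_i\mu_i(1-\mu_i)$. A change along the $i$-th eigenvector contributes the fraction $\mu_i(1-\mu_i)\le1/4$ of its energy to the score. A change in a uniformly random direction contributes the fraction $w_m/k$ on average. Since $\mathbf P^2=\mathbf P$, we also have
$$w_m=\sum_{s\le m<t}|P_{st}|^2,\qquad L\bar w=\sum_{s<t}(t-s)|P_{st}|^2. \tag{1}$$

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 3 Main Results

### 3.1 A Logarithmic Law for Visibility

Well-spread frequencies are very visible. For $p(z)=z^k-1$ with $k$ dividing $L$, formula (1) gives $\bar w=\frac k6(1-k^2/L^2)$. The next two theorems identify the other extreme.

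**Theorem 3.1.** *Let $k\ge3$ and $L\ge8k$. For every $p$ of degree $k$ with all roots on the unit circle,*
$$\bar w\ \ge\ \Big(1-\frac{4k}L\Big)\frac{\log k-4\log\log k}{2\pi^2}-C .$$

**Theorem 3.2.** *Let $k\ge3$ and $L\ge k^2$. For $p(z)=(z-1)^k$,*
$$\bar w\le\frac{\log k}{2\pi^2}+C .$$

Together they give, uniformly in $L\ge k^2$,
$$\min_p\bar w=\frac{\log k}{2\pi^2}+O(\log\log k).$$
The projection $\mathbf P$ depends continuously on $p$, so the infimum over $k$ distinct frequencies is the same.

Both parts of the hypothesis are needed. Vectors that are constant on each of $k$ equal blocks form a subspace with $\bar w<1/6$, so dimension alone does not force the logarithm. The damped recurrence $(z-r)^k$ has $\bar w\to0$ as $r\to0$, so a recurrence alone does not force it either.

Write $\mathbf G_m=\mathbf U\mathbf S_m$, where $\mathbf S_m$ has the same nonzero singular values $\lambda_1\ge\lambda_2\ge\cdots$ as $\mathbf G_m$. This gives the following consequence.

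**Corollary 3.1.** *For every $\tau$,*
$$L\bar w\,\min_m\lambda_k^2(\mathbf G_m)\le E(\tau)\le L\bar w\,\max_m\lambda_1^2(\mathbf G_m).$$
*In particular, suppose the change is balanced, in the sense that $\lambda_k^2(\mathbf G_m)\ge NL\Delta^2/k$ for all $m$. Then, as $k\to\infty$ with $k=o(L)$,*
$$E(\tau)\ge(1-o(1))\,N\Delta^2L^2\,\frac{\log k}{2\pi^2k}.$$

### 3.2 Changes of Given Power

Balance requires $N\ge k$, and it is restrictive when frequencies cluster. The next result does without it, at the cost of the logarithm. Put
$$\phi(k)=\frac L{2\pi}\cot\frac{\pi k}{2L},$$
which is asymptotic to $L^2/(\pi^2k)$ when $k=o(L)$.

**Theorem 3.3.** *Let Assumption 2.1 hold.*

1. *If $f_{1,n}-f_{0,n}$ is a constant $\alpha_n$ for each $n$, and $\Delta^2=\frac1N\sum_n\alpha_n^2$, then $E(\tau)\ge N\Delta^2\phi(k)$ for every $\tau$.*
2. *Suppose $p$ has simple roots $z_j$. Write $f_{1,n}(t)-f_{0,n}(t)=\sum_j\alpha_{nj}z_j^t$ and $\Delta^2=\frac1N\sum_{n,j}|\alpha_{nj}|^2$. Then*
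$$\lim_{T\to\infty}\frac1T\sum_{\tau=1}^TE(\tau)\ge N\Delta^2\phi(k).$$
3. *For every even $k$ with $2\le k<L$, there is a $p$ with $p(1)=0$ for which every change as in part 1 has $E(\tau)\le N\Delta^2\phi(k-1)$.*

For $k=1$, a level shift has $E(\tau)=N\Delta^2(L^2-1)/6$. Components that do not change at all can therefore mask the shift by a factor of about $\pi^2k/6$, and by no more.

### 3.3 Detection Without a Subspace Gap

We condition on the training data and write $\epsilon=\|\hat{\mathbf P}-\mathbf P\|_{op}$. For the stacked Page estimator, a bound on $\epsilon$ is given in [2, Proposition 4.1], under the assumptions made there.

**Theorem 3.4.** *Let Assumption 2.1 hold, let $T_0+L\le\tau\le T$, and suppose $|f_n(t)|\le\Gamma$ for $1\le t\le T+L$. For $\alpha\in(0,1)$ put*
$$x=\log(T/\alpha),\qquad \eta=\epsilon^2\Gamma^2NL+\sigma^2\sqrt{NLx}+\sigma^2x .$$
*Choose $c=N(L-k)\sigma^2+4\eta$ and $0<h\le L\eta$. If $E(\tau)\ge36L\eta$, then with probability at least $1-\alpha$,*
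$$\tau\le\hat\tau\le\tau+L-2 .$$

For example, let $k\le L/2$ and $x\le NL$. By Theorem 3.3, a level shift is detected as soon as
$$\Delta^2\ge Ck\Big(\epsilon^2\Gamma^2+\sigma^2\sqrt{x/(NL)}\Big),$$
whatever the other frequencies are.

## 4 Discussion

A subspace detector can see changes that preserve its subspace, but it may see very few of their directions. For polynomial trends, Theorem 3.2 shows that an average cut has only $O(\log k)$ orthogonal eigendirections that retain a fixed fraction of their energy. Theorem 3.1 shows that no undamped model has a smaller total, to leading order.

Our lower bound concerns the sum over directions, averaged over cuts. We do not know whether it holds at every cut away from the ends of the window, or whether the $\log\log k$ term can be removed.

## A Related Work

Three lines of work bear on our results: subspace methods for change detection, logarithmic laws for projections, and inequalities for exponential sums.

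**Subspace Methods for Change Detection.** Detection by SSA was developed in [12, 16], and the detector of [2] builds on the Page-matrix method of [1]. It is observed in [12, Chapter 3] that a change which preserves the recurrence produces a temporary rise in the score. To our knowledge, this rise has not been bounded below uniformly in the frequencies. The subspace CUSUM of [17] concerns a change in the covariance of independent observations. The offline method of [5] allows amplitude changes, and its theory assumes that the frequencies lie in a given discrete set.

**Logarithmic Laws for Projections.** The quantity $w_m$ is the variance of the number of points to the right of $m$ in the determinantal process with kernel $\mathbf P$. Its logarithmic growth is classical for band-limiting operators and random matrices [8, 14]. Theorem 3.2 is a result of this familiar type, and our proof of it follows the idea in [7] of comparing recurrence coefficients.

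The closest precedent we know for Theorem 3.1 is [10], which uses the same trace to bound the entropy of exactly translation-invariant states from below. Our projection is in general not translation invariant, and the exponentials that span its range may be arbitrarily ill-conditioned. What is new is a lower bound that is uniform over all frequency sets and has the optimal constant. Its proof borrows the modulation, or twist, of [15], and the principle from [3] that projections with different traces are far apart.

**Inequalities for Exponential Sums.** Bounds on point values and extrapolation that need no frequency separation appear in [6, 9, 18]. They control how large an exponential sum can be, whereas we need a lower bound on the off-diagonal part of $\mathbf P$. The upper bound on $P_{ss}$ in Lemma B.1 is a discrete form of an inequality in [6]. The rank-two identity in that lemma is an instance of displacement structure [13].

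## B Proofs of Results in Section 3

Except in Lemma B.4 and Section B.5, we work over $\mathbb C$. This does not change $\mathbf P$.

### B.1 Definitions and Helper Lemmas

**Structure of the projection.** The first lemma shows that $\mathbf P$ is nearly Toeplitz away from the ends of the window. The second is the only place in the proof of Theorem 3.1 where the roots must lie on the unit circle.

**Lemma B.1.** *There are $u,v\in\mathbb C^{L-1}$ such that*
$$P_{s+1,t+1}-P_{st}=u_s\bar u_t-v_s\bar v_t\qquad(1\le s,t\le L-1), \tag{2}$$
$$\sum_{s=1}^{L-1}\big((L-s)|u_s|^2+s|v_s|^2\big)=k. \tag{3}$$
*Moreover, $P_{ss}\le k/\min(s,L+1-s)$.*

*Proof.* Deleting the first or the last coordinate maps $\mathbb L$ bijectively onto the same space, namely the solutions restricted to $L-1$ consecutive times. Let $\mathbf Q$ be the projection onto that space. Let $\xi^*$ be the last row of $\mathbf U$, and let $\mathbf U'$ consist of the other rows. Then $\mathbf U'^*\mathbf U'=\mathbf I-\xi\xi^*$ is invertible, and
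$$\mathbf Q=\mathbf U'(\mathbf I-\xi\xi^*)^{-1}\mathbf U'^*=\mathbf U'\mathbf U'^*+uu^*,\qquad u=\frac{\mathbf U'\xi}{\sqrt{1-\|\xi\|^2}}.$$
So the leading block of $\mathbf P$ of size $L-1$ is $\mathbf Q-uu^*$. Likewise, the trailing block is $\mathbf Q-vv^*$ for some $v$. This proves (2).

Taking the trace of the trailing block gives $\|v\|^2=P_{11}$. Summing the diagonal of (2), we obtain
$$P_{ss}=\sum_{r<s}|u_r|^2+\sum_{r\ge s}|v_r|^2 .$$
Summing over $s$ gives (3). Every term on the right has weight at least $\min(s,L+1-s)$ in (3), which proves the last claim. □

**Lemma B.2.** *For every $s\in[L]$, we have $P_{ss}\ge k/(96\pi L)$.*

*Proof.* Define $\psi(x)=\sum_tP_{st}e^{i(t-s)x/L}$, which has period $2\pi L$. If $e^{i\theta}$ is a root of $p$ and $r$ is less than its multiplicity, then $\mathbf P$ fixes the vector $((t-s)^re^{i(t-s)\theta})_{t\in[L]}$. Hence $1-\psi$ has at least $k$ real zeros per period, counted with multiplicity.

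Let $\Psi(x)=\sum_{r\ge0}4^{-r}|\psi^{(r)}(x)|^2$, a continuous function. The frequencies of $\psi$ lie in $[-1,1]$, and $\sum_t|P_{st}|^2=P_{ss}$. By Parseval's identity, the integral of $\Psi$ over a period is at most $\frac43\cdot2\pi LP_{ss}$. The open set $\Omega=\{\Psi>1/4\}$ therefore has measure at most $\frac{32\pi}3LP_{ss}$ per period. It contains all real zeros of $1-\psi$. If $\Omega=\mathbb R$, then $P_{ss}\ge3/16$ and we are done.

Otherwise, take a component of $\Omega$ of length $R$, with an endpoint $x_0$. Since $\Psi(x_0)\le1/4$, Taylor's formula gives
$$|\psi(x_0+\zeta)|\le\tfrac12e^{2|\zeta|}\qquad(\zeta\in\mathbb C).$$
If $R<\frac12\log2$, the component contains no zero of $1-\psi$. If $R\ge\frac12\log2$, apply Jensen's formula on the disc of radius $eR$ about $x_0$. As $|1-\psi(x_0)|\ge1/2$, the number of zeros in the component is at most
$$\log(2+e^{2eR})\le\log3+2eR\le9R .$$
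Summing over the components in a period gives $k\le96\pi LP_{ss}$. □

**Approximate projections.** For a Hermitian matrix with $0\preceq\mathbf R\preceq\mathbf I$, define its *defect* as $d(\mathbf R)=\operatorname{tr}(\mathbf R-\mathbf R^2)$.

**Lemma B.3.** *If $0\preceq\mathbf R,\mathbf R'\preceq\mathbf I$, then*
$$\|\mathbf R-\mathbf R'\|_F^2\ge|\operatorname{tr}\mathbf R-\operatorname{tr}\mathbf R'|-d(\mathbf R)-d(\mathbf R').$$

*Proof.* Expand the square and use $\operatorname{tr}\mathbf R\mathbf R'\le\min(\operatorname{tr}\mathbf R,\operatorname{tr}\mathbf R')$. □

**Concentration.** We use a standard bound for Gaussian quadratic forms.

**Lemma B.4 ([4]).** *Let $\mathbf A$ be a real matrix, $f$ a fixed vector, and $e$ a centered Gaussian vector with covariance $\sigma^2\mathbf I$. Put $\mu=\|\mathbf Af\|$ and*
$$Z=\|\mathbf A(f+e)\|^2-\mu^2-\sigma^2\|\mathbf A\|_F^2,\qquad \nu=\sigma^4\|\mathbf A^T\mathbf A\|_F^2+2\sigma^2\|\mathbf A\|_{op}^2\mu^2.$$
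*For $x>0$, each of the events $Z>2\sqrt{\nu x}+2\sigma^2\|\mathbf A\|_{op}^2x$ and $Z<-2\sqrt{\nu x}$ has probability at most $e^{-x}$.*

### B.2 Proof of Theorem 3.1

If $\bar w$ is small, then a typical short diagonal block of $\mathbf P$ is nearly a projection and is nearly diagonal in the Fourier basis. Shifting its frequencies by $j$ steps moves about $j$ units of trace from one arc of frequencies to another. By Lemma B.3, this changes the block by about $2j$ or more in squared Frobenius norm. The visibility dominates the sum of these changes with weights $j^{-2}$, which produces the logarithm.

By enlarging $C$, we may assume that $k$ exceeds any given absolute constant.

**Step I. A random diagonal block.** Put
$$\Lambda=\log k,\qquad m_0=2k+\lceil L/\Lambda\rceil,\qquad \ell=\lfloor L/\Lambda^2\rfloor .$$
Let $a$ be uniform on $\{m_0,\dots,L-m_0-\ell\}$, and let $\mathbb E$ denote expectation over $a$. The number $A$ of values of $a$ satisfies
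$$A\ge L-4k-4L/\Lambda\ge L/4 .$$
Put $\omega=L\bar w/A$, so that $\mathbb E\,w_{a+r}\le\omega$ for $0\le r\le\ell$. In view of the bound on $A$, it suffices to prove
$$2\pi^2\omega\ge\Lambda-4\log\Lambda-C. \tag{4}$$
We may therefore assume $\omega\le\Lambda$.

Let $\mathbf B$ be the principal block of $\mathbf P$ on $I=\{a+1,\dots,a+\ell\}$, reindexed by $[\ell]$, and let $\kappa=\operatorname{tr}\mathbf B$. Lemmas B.1 and B.2 give
$$\kappa_0\le\kappa\le\ell/2,\qquad\text{where }\ \kappa_0:=\Big\lfloor\frac{k\ell}{96\pi L}\Big\rfloor\ge\frac k{C\Lambda^2}. \tag{5}$$
Since $d(\mathbf B)=\sum_{s\in I,\,t\notin I}|P_{st}|^2\le w_a+w_{a+\ell}$, we have
$$\mathbb E\,d(\mathbf B)\le2\omega. \tag{6}$$
Finally, put $b=\sum_{s\in I}(|u_s|^2+|v_s|^2)$ and $\beta=\ell\,\mathbb Eb$. Each index lies in at most $\ell$ of the intervals $I$. By (3) and (5),
$$\beta\le\frac{\ell^2k}{Am_0}\le\frac{4k}{\Lambda^3}\le\frac{C\kappa_0}\Lambda. \tag{7}$$

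**Step II. The block is nearly diagonal in the Fourier basis.** For $0\le r<\ell$, let $\mathbf B^{[r]}$ have entries $B_{s+r,t+r}$, with indices taken modulo $\ell$. We claim that
$$\|\mathbf B-\mathbf B^{[r]}\|_F^2\le2rb+4w_{a+r}+4w_{a+\ell-r}. \tag{8}$$
Split the indices into the first $\ell-r$ and the last $r$.

- The first diagonal block of $\mathbf B^{[r]}-\mathbf B$ is the difference of two principal blocks of $\mathbf P$ of size $\ell-r$, offset by $r$. By (2), it is a sum of $r$ principal blocks of $uu^*-vv^*$ with indices in $I$. Its trace norm is at most $rb$.
- Up to sign, the second diagonal block is a sum of $\ell-r$ such blocks, each of size $r$. Each index occurs in at most $r$ of them, so its trace norm is also at most $rb$.
- Both diagonal blocks are differences of matrices between $0$ and $\mathbf I$, and so have operator norm at most one. Hence each has squared Frobenius norm at most $rb$.
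- Each off-diagonal block is the difference of two submatrices of $\mathbf P$, one across the cut $a+r$ and one across the cut $a+\ell-r$. By (1), its squared norm is at most $2w_{a+r}+2w_{a+\ell-r}$.

This proves (8).

Let $\widetilde B_{zz'}$, for $z,z'\in\mathbb Z_\ell$, be the entries of $\mathbf B$ in the Fourier basis $(\ell^{-1/2}e^{2\pi izs/\ell})_{s\in[\ell]}$. Write $|z-z'|$ for cyclic distance, and for integers $R\ge1$ define
$$\Theta(R)=\sum_{|z-z'|\ge R}|\widetilde B_{zz'}|^2 .$$
The left side of (8) equals $\sum_{z,z'}|1-e^{2\pi ir(z-z')/\ell}|^2|\widetilde B_{zz'}|^2$. Average this over $0\le r<q$, where $q=\lceil\ell/R\rceil$. When $|z-z'|\ge R$, the average of $e^{2\pi ir(z-z')/\ell}$ has modulus at most $\ell/(2qR)\le1/2$. The averaged weight of such a pair is thus at least one. Every $r$ used is less than $\ell/R$, so (8) yields
$$\mathbb E\,\Theta(R)\le\frac{2\beta}R+8\omega. \tag{9}$$

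**Step III. Visibility controls modulations.** Let $\mathbf B_j$ have entries $e^{2\pi ij(s-t)/\ell}B_{st}$. It is unitarily equivalent to $\mathbf B$, and its Fourier entries are $\widetilde B_{z-j,z'-j}$. Define
$$F_j=\|\mathbf B-\mathbf B_j\|_F^2=4\sum_{s,t}|B_{st}|^2\sin^2\frac{\pi j(s-t)}\ell,\qquad \Phi=\sum_{1\le j<\ell/2}\frac{F_j}{j^2}.$$
Parseval's identity for the indicator of an interval gives
$$\sum_{j=1}^{\ell-1}\frac{\sin^2(\pi jr/\ell)}{\sin^2(\pi j/\ell)}=r(\ell-r)\qquad(0\le r\le\ell).$$
Since $F_j=F_{\ell-j}$, it follows that
$$\frac{\ell^2}{2\pi^2}\Phi\le\sum_{j=1}^{\ell-1}\frac{F_j}{4\sin^2(\pi j/\ell)}\le2\ell\sum_{s<t}(t-s)|B_{st}|^2 .$$
Each pair of indices lies in at most $\ell$ of the intervals $I$. Taking expectations and using (1), we get
$$\mathbb E\,\Phi\le4\pi^2\omega. \tag{10}$$

**Step IV. A modulation moves trace between two arcs.** Fix $a$ and $1\le j<\ell/2$. Write $n_z=\widetilde B_{zz}\in[0,1]$, so that $\sum_zn_z=\kappa$. Choose $x,y\in\mathbb Z_\ell$ independently, with
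$$\Pr(x=z)=\frac{n_z}\kappa,\qquad\Pr(y=z)=\frac{1-n_z}{\ell-\kappa}.$$
By (5), both denominators are at least $\kappa_0$. Let $\boldsymbol\Pi$ project onto the Fourier vectors indexed by the cyclic arc $\{x+1,\dots,y\}$, which is empty if $x=y$. By telescoping,
$$M:=\operatorname{tr}\boldsymbol\Pi(\mathbf B_j-\mathbf B)=\sum_{r=0}^{j-1}(n_{x-r}-n_{y-r}).$$
Put $g_r=\kappa-\sum_zn_zn_{z-r}$. The mean of $n_{x-r}$ is $1-g_r/\kappa$, and the mean of $n_{y-r}$ is $g_r/(\ell-\kappa)$. Moreover,
$$0\le g_r=\sum_zn_z(1-n_z)+\frac12\sum_z(n_z-n_{z-r})^2\le d(\mathbf B)+\Theta(1)+\frac12F_r .$$
As $\sum_{r<j}F_r\le j^2\Phi$, we obtain
$$\mathbb E_{x,y}M\ge j-\frac{2j}{\kappa_0}\big(d(\mathbf B)+\Theta(1)\big)-\frac{j^2}{\kappa_0}\Phi. \tag{11}$$

**Step V. Moving trace costs Frobenius norm.** Let $\operatorname{sep}(\mathbf B)$ be the sum of $|\widetilde B_{zz'}|^2$ over the ordered pairs with exactly one index in the arc. The defects of the compressions of $\mathbf B$ to the arc and to its complement sum to $d(\mathbf B)+\operatorname{sep}(\mathbf B)$. The same statement holds for $\mathbf B_j$.

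Apply Lemma B.3 on the arc and on its complement. The two trace differences are $M$ and $-M$, so
$$F_j\ge2M-2d(\mathbf B)-\operatorname{sep}(\mathbf B)-\operatorname{sep}(\mathbf B_j). \tag{12}$$
The arc separates $z$ from $z'$ only if a fixed shortest path between them uses one of the edges $(x,x+1)$ and $(y,y+1)$. This has probability at most
$$\min\Big(1,\frac{2|z-z'|}{\kappa_0}\Big)\le\frac2{\kappa_0}\min(|z-z'|,\kappa_0).$$
Hence
$$\mathbb E_{x,y}\operatorname{sep}(\mathbf B)\le\frac2{\kappa_0}\sum_{R=1}^{\kappa_0}\Theta(R). \tag{13}$$
The same bound holds for $\mathbf B_j$, because shifting both Fourier indices preserves $\Theta$.

**Step VI. Summation over scales.** Average (12) over $x$, $y$ and $a$. Using (6), (9), (10), (11) and (13), we get
$$\mathbb EF_j\ge2j-\frac{4j}{\kappa_0}(2\beta+10\omega)-\frac{8\pi^2j^2\omega}{\kappa_0}-36\omega-\frac{8\beta(1+\log\kappa_0)}{\kappa_0}.$$
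By (5), (7) and $\omega\le\Lambda$, this implies
$$\mathbb EF_j\ge2j-C\Big(\frac j\Lambda+\frac{j^2\Lambda}{\kappa_0}+\Lambda\Big).$$
Divide by $j^2$ and sum over $\Lambda\le j\le\kappa_0/\Lambda$. Each of the three error terms has a bounded sum. Thus (10) and (5) give
$$4\pi^2\omega\ge\mathbb E\,\Phi\ge2\log\frac{\kappa_0}{\Lambda^2}-C\ge2(\Lambda-4\log\Lambda)-C,$$
which is (4). □

### B.3 Proof of Theorem 3.2

**Step I. An integral formula.** Let $\mathbf Y$ be diagonal with entries $y_s=(2s-L-1)/L$, and put
$$S(\theta)=\|\mathbf P_\perp e^{i\theta\mathbf Y}\mathbf P\|_F^2=\sum_{s,t}\big(1-\cos\theta(y_s-y_t)\big)|P_{st}|^2 .$$
Since $\int_0^\infty(1-\cos\theta y)\theta^{-2}d\theta=\pi|y|/2$, formula (1) gives
$$\bar w=\frac1{2\pi}\int_0^\infty\frac{S(\theta)}{\theta^2}\,d\theta. \tag{14}$$
As $S\le k$, the range $\theta>k/50$ contributes $O(1)$.

**Step II. Comparison with constant coefficients.** Here $\mathbb L$ consists of the polynomials of degree less than $k$. In the basis of orthonormal polynomials on $[L]$, the matrix $\mathbf Y$ is tridiagonal with zero diagonal. Its entry between degrees $n-1$ and $n$ is the discrete Chebyshev coefficient [11]
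$$a_n=\frac12\sqrt{\frac{1-n^2/L^2}{1-1/(4n^2)}} .$$
Extend this matrix by zero to an operator on square-summable sequences indexed by $\mathbb Z$. Let $\boldsymbol\Pi$ now project onto the indices $n<k$, so that $S(\theta)=\|\boldsymbol\Pi_\perp e^{i\theta\mathbf Y}\boldsymbol\Pi\|_F^2$.

Let $\mathbf Y_0$ be the tridiagonal operator on $\mathbb Z$ with zero diagonal and all off-diagonal coefficients $1/2$. Let $\mathbf Y_1$ use the coefficients $a_n$ for $|n-k|\le k/2$, and $1/2$ elsewhere. Because $L\ge k^2$, we have $a_n=\frac12+O(k^{-2})$ in this range. Duhamel's formula gives
$$\|e^{i\theta\mathbf Y_1}-e^{i\theta\mathbf Y_0}\|_F\le\theta\|\mathbf Y_1-\mathbf Y_0\|_F\le C\theta k^{-3/2}.$$
An entry of $\boldsymbol\Pi_\perp\mathbf Y^r\boldsymbol\Pi$ is a sum over paths of length $r$ that cross the edge $(k-1,k)$. For $r\le k/2$, this matrix therefore equals $\boldsymbol\Pi_\perp\mathbf Y_1^r\boldsymbol\Pi$. For larger $r$, both matrices have rank at most $r$ and operator norm at most $2^r$. So for $\theta\le k/50$,
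$$\|\boldsymbol\Pi_\perp(e^{i\theta\mathbf Y}-e^{i\theta\mathbf Y_1})\boldsymbol\Pi\|_F\le2\sum_{r>k/2}\frac{\sqrt r\,(2\theta)^r}{r!}\le C\theta\,2^{-k}.$$
Writing $S_0(\theta)=\|\boldsymbol\Pi_\perp e^{i\theta\mathbf Y_0}\boldsymbol\Pi\|_F^2$, we conclude that
$$\sqrt{S(\theta)}\le\sqrt{S_0(\theta)}+C\theta k^{-3/2}\qquad(0\le\theta\le k/50). \tag{15}$$

**Step III. The constant-coefficient case.** The entries of $e^{i\theta\mathbf Y_0}$ are $i^{n-n'}J_{n-n'}(\theta)$, where $J_r$ is the Bessel function. Hence $S_0=\sum_{r\ge1}rJ_r^2$. The identity $2J_r'=J_{r-1}-J_{r+1}$ gives
$$S_0'=\sum_{r\ge1}J_rJ_{r-1},\qquad S_0''=\tfrac12(J_0^2-J_1^2)=\tfrac12\big(\theta(J_0^2+J_1^2)\big)' .$$
Thus $S_0'=\frac\theta2(J_0^2+J_1^2)$. This is $O(\theta)$ near zero, and $\frac1\pi+O(1/\theta)$ at infinity by the standard Bessel asymptotics. It follows that $S_0(\theta)\le C\theta$ and
$$\int_0^{k/50}\frac{S_0(\theta)}{\theta^2}\,d\theta\le\frac{\log k}\pi+C .$$
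By (15), replacing $S_0$ with $S$ adds at most $O(1)$ to this integral. Substituting in (14) proves the theorem. □

### B.4 Proof of Theorem 3.3

**Step I. A single frequency.** For a root $z$ of $p$, let $\varphi_z=(z^s)_{s\in[L]}$ and $E_z=\sum_m\|\mathbf P_\perp\mathbf H_m\varphi_z\|^2$. We show that $E_z\ge\phi(k)$. The unitary matrix $\operatorname{diag}(z^{-s})$ commutes with each $\mathbf H_m$, so we may assume that $\varphi_z=\mathbf 1$.

Let $\nabla$ be the $(L-1)\times L$ first-difference matrix. The vector $\mathbf H_m\mathbf 1$, with its mean subtracted, is the $m$-th column of the pseudoinverse $\nabla^+$. Hence $E_z=\|\mathbf P_\perp\nabla^+\|_F^2$. The squared singular values of $\nabla^+$ are $1/(4\sin^2\frac{\pi n}{2L})$ for $1\le n\le L-1$.

The columns of $\nabla^+$ are orthogonal to $\mathbf 1\in\mathbb L$, so $\mathbf P\nabla^+$ has rank at most $k-1$. By the Eckart–Young theorem,
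$$E_z\ge\sum_{n=k}^{L-1}\frac1{4\sin^2(\pi n/2L)}\ge\int_k^L\frac{dn}{4\sin^2(\pi n/2L)}=\phi(k).$$

**Step II. Parts 1 and 2.** In part 1, either $\Delta=0$, or $p(1)=0$ and $E(\tau)=N\Delta^2E_1$.

In part 2, the $n$-th column of $\mathbf G_m$ is $\sum_j\alpha_{nj}z_j^{\tau-m-1}\varphi_{z_j}$. Averaging over $\tau$ removes the cross terms between distinct roots and leaves $\sum_{n,j}|\alpha_{nj}|^2E_{z_j}$. Both parts now follow from Step I.

**Step III. Part 3.** Write $k=2K+2$ and take
$$p(z)=(z-1)\prod_{|n|\le K}(z-e^{2\pi in/L}).$$
Then $\mathbb L$ contains the ramp $(s/L)_{s\in[L]}$ and the Fourier modes with $|n|\le K$.

Subtract the ramp from $\mathbf H_m\mathbf 1$. The cyclic first difference of the result is the $m$-th coordinate vector minus $\mathbf 1/L$. Its unitary Fourier coefficient at $n\ne0$ therefore has squared modulus $1/(4L\sin^2(\pi n/L))$. Removing the modes with $|n|\le K$, summing over $m$, and using convexity gives
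$$E_1\le\sum_{n=K+1}^{L-K-1}\frac1{4\sin^2(\pi n/L)}\le\int_{K+1/2}^{L-K-1/2}\frac{dn}{4\sin^2(\pi n/L)}=\phi(k-1).\qquad\square$$

### B.5 Proof of Theorem 3.4

**Step I. No early alarm.** For $T_0+L\le t<\tau$, apply Lemma B.4 to the map that multiplies the window by $\mathbf I-\hat{\mathbf P}$. This map is a projection of rank $N(L-k)$, and $\mu^2\le\epsilon^2\Gamma^2NL$. With probability at least $1-e^{-x}$,
$$D(t)\le2\mu^2+2\sigma^2\sqrt{NLx}+4\sigma^2x-4\eta\le0 .$$
If this holds for all such $t$, then $y$ stays at zero before $\tau$.

**Step II. An alarm during the transition.** Let $\mathbf A$ map the data to the list of the $L-1$ straddling windows, each multiplied by $\mathbf I-\hat{\mathbf P}$. Each observation lies in at most $L$ windows. Hence
$$\|\mathbf A\|_{op}^2\le L,\qquad \|\mathbf A\|_F^2=N(L-1)(L-k),\qquad\|\mathbf A^T\mathbf A\|_F^2\le NL^3.$$
The triangle inequality gives $\sqrt{E(\tau)}\le\mu+\epsilon\Gamma L\sqrt N$, and so $\mu^2\ge E(\tau)/2-\epsilon^2\Gamma^2NL^2$. By Lemma B.4, with probability at least $1-e^{-x}$,
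$$\sum_{t=\tau}^{\tau+L-2}D(t)\ \ge\ \frac{\mu^2}2-2\sigma^2L\sqrt{NLx}-4\sigma^2Lx-4L\eta\ \ge\ \frac{E(\tau)}4-8L\eta\ \ge\ h .$$
The statistic $y(\tau+L-2)$ is at least this sum. The two steps involve at most $T$ exceptional events, whose total probability is at most $Te^{-x}=\alpha$. □
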